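# Exact Limits of Exponential Tracking for a Canonical Class of Aerial Vehicles with Spurious Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local exponential stability of hovering was recently certified for aerial vehicles whose control moments induce *spurious forces*, and trajectory tracking was left open. We determine how far local exponential tracking of the full state extends, for a known model with unconstrained inputs. We consider all feasible references with bounded velocities and bounded, uniformly continuous inputs. Such a reference can be tracked exponentially, with input corrections that vanish with the error, if and only if none of its limit motions is a *critical flat spin*. These are special motions in which the thrust is horizontal and the spurious force carries the weight. The optimal worst-case quadratic cost of an error $\varepsilon$ has order $\varepsilon^2$ when no such limit exists, and order $\varepsilon$ otherwise. An algebraic test identifies the platforms with a critical flat spin: generic underactuated platforms have one, however weak the coupling, and decoupled platforms have none. Retiming the reference always removes the obstruction. On a critical flat spin, a vertical velocity error $\varepsilon$ then becomes a permanent lag of $\varepsilon/(2g)+O(\varepsilon^2)$.

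## I. Introduction

Aerial robots must hover, and they must also follow planned maneuvers. For a standard quadrotor, geometric control solves both tasks [2], because moments can be produced without lateral forces. Helicopters, tail-sitters and multirotors with tilted or failed propellers generally lack this property. Their moments come with *spurious forces*, also called small body forces.

Table I summarizes the closest results. Early designs neglected the coupling and proved that the tracking error stays bounded [3], [4]. In the plane, the coupling can be removed exactly by controlling the center of oscillation [5]. This extends to axisymmetric bodies with zero axial spin [6], but a lateral term survives when the body spins, as the recent survey [7] points out. For tilted propellers, feasible references can be computed numerically [8], and an almost global output-tracking result for quadrotors, due to Zhong et al., is reported in [1].

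**Table I.** Guarantees under force–moment coupling.

| Work | Platform | Task | Result |
|---|---|---|---|
| Hauser et al. [3], Koo and Sastry [4] | Planar VTOL, helicopter | Output tracking | Bounded error |
| Martin et al. [5] | Planar VTOL | Tracking | Local exponential convergence |
| Simha and Raha [6] | Axisymmetric, thrust-vectored | Tracking with zero axial spin | Exponential convergence |
| Zhong et al. (see [1]) | Tilted quadrotor | Output tracking | Almost global exponential convergence |
| Orelli et al. [1] | Canonical model | Hovering | Sufficient conditions for local exponential stability |
| **This work** | Canonical model | State tracking of bounded references | Necessary and sufficient condition for local exponential tracking, with matching cost bounds |

Orelli, Mizzoni and Franchi [1] introduced a canonical model for all these vehicles. They proved that the controller of [9], with suitable gains, makes hovering locally exponentially stable, and they proposed an extension to time-varying references. We ask which references such an extension could cover, with any controller.

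Our contribution is an exact answer for bounded feasible references. Theorem 1 shows that one family of motions, the critical flat spins, is the only obstruction to local exponential tracking of the full state. It also gives a cost lower bound valid for all inputs, and a construction attaining it up to a constant. Theorem 2 classifies the platforms that have such a motion. Theorem 3 shows that only the timing of the reference is lost, and computes the loss.

The method starts from the adjoint description of singular trajectories [10]. The main step uses the invariance of the dynamics under rotations, which is broken only by gravity (see [11] for a general treatment of such symmetries). It forces any persistent loss of controllability to occur in the vertical direction, where the adjoint equation reduces to an integrable mechanical system. We also borrow limiting systems from [12], Gramian feedback from [13], the idea of the return method from [14], and the use of the reference clock as an input from [15].

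Section II presents the model and defines critical flat spins. Section III contains the analysis, and Section IV concludes. Two computations are collected in the Appendix.

## II. Canonical Model and Reference Motions

### A. Canonical Model

We consider the model of [1] with three moment inputs and an invertible moment allocation matrix $C$. Set $h=Au_f$, $\tau=Cu_\tau$ and $S=BC^{-1}$. Then

$$
\dot p=v,\qquad m\dot v=-mge_3+Rf,\qquad \dot R=R\Omega^\times,\qquad J\dot\Omega=-\Omega\times J\Omega+\tau, \tag{1}
$$

where $f=h+S\tau$ is the body force. The state is $x=(p,v,R,\Omega)$ with $R\in SO(3)$, and $m,g>0$, $J=J^\top\succ0$.

The input $u=(h,\tau)$ takes values in $\mathcal A\times\mathbb R^3$, where $\mathcal A=\operatorname{Im}A\neq\{0\}$. Inputs are locally square integrable and otherwise unconstrained. The spurious force is $S\tau$. We write $\gamma=\|S\|$ for the operator norm, and assume nothing about its size.

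As in [1], the platform is *fully decoupled* if $\operatorname{Im}S\subseteq\mathcal A$, and *fully actuated* if $\dim\mathcal A=3$. The case analyzed there is $\mathcal A=\mathbb Rd$, where the unit vector $d$ is the preferential direction.

### B. Bounded References

**Definition 1.** A *bounded reference* is a solution $(x_r,u_r)$ of (1) on $[0,\infty)$ such that $v_r,\Omega_r,u_r$ are bounded and $u_r$ is uniformly continuous. Its *shift* by $t_k$ is $(x_r,u_r)(t_k+\cdot)$, with the position translated to start at the origin. A *limit motion* is a limit of shifts with $t_k\to\infty$, uniformly on compact intervals.

By the Arzelà–Ascoli theorem, every sequence of shifts has a subsequence converging to a bounded reference. By a diagonal argument, a limit motion of a limit motion is again a limit motion. For a periodic reference, the limit motions are its shifts.

We measure errors by $\tilde u=u-u_r$ and by the distance

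$$
\rho=\big(|p-p_r|^2+|v-v_r|^2+\|R-R_r\|^2+|\Omega-\Omega_r|^2\big)^{1/2}.
$$

**Definition 2.** A reference is *exponentially trackable* if there are $K,c>0$ with the following property. For every $\eta>0$ there is $\varepsilon_0>0$ such that, for every $t_0\ge0$ and every state with $\rho(t_0)\le\varepsilon_0$, some input achieves

$$
\rho(t)\le Ke^{-c(t-t_0)}\rho(t_0),\qquad |\tilde u(t)|\le\eta\qquad(t\ge t_0). \tag{2}
$$

The input may depend on the entire reference. Thus the definition covers every exponentially stabilizing controller whose correction tends uniformly to zero with the initial error.

To cover all other controllers as well, we define the *recovery cost*

$$
\mathcal V(\varepsilon)=\sup_{t_0\ge0}\ \sup_{\rho(t_0)\le\varepsilon}\ \inf_u\int_{t_0}^\infty\big(\rho^2+|\tilde u|^2\big)\,dt .
$$

### C. Critical Flat Spins

Let $\mu=R^\top e_3$ be the vertical direction in the body frame, and define

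$$
w=SJ\Omega,\qquad Q=S(\Omega\times J\Omega)-\Omega\times w,\qquad q=\mu\cdot Q,\qquad P=\nabla_\Omega\,q .
$$

Every solution of (1) satisfies $\dot\mu=\mu\times\Omega$ and $\dot w+\Omega\times w=S\tau-Q$. Hence

$$
\frac{d}{dt}(mv-Rw)=R(h+Q)-mge_3 . \tag{3}
$$

Up to a total derivative, $q$ is therefore the lift produced by the spurious force.

**Definition 3.** A *critical flat spin* is a bounded reference along which

$$
\mu\perp\mathcal A,\qquad \dot P+\Omega\times P=(h+Q)\times\mu . \tag{4}
$$

The first condition says that every moment-free force is horizontal. The second is the equation of a rigid body with Lagrangian $q$, in which $h$ acts as the multiplier of that constraint.

## III. Tracking Analysis

**Problem 1.** Determine which bounded references of (1) are exponentially trackable, the order of their recovery cost, and the platforms on which all of them are exponentially trackable.

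We first write the error dynamics. For later use, we compare $x(t)$ and $u(t)$ with $x_r(s(t))$ and $u_r(s(t))$, where the *clock* satisfies $\dot s=1+\varsigma$. Except in Section III-F, we take $s=t$ and $\varsigma=0$.

Let $z=(e_p,e_v,e_R,e_\Omega)$, where $e_p,e_v,e_\Omega$ are the differences from the reference and $e_R=\frac12(R_r^\top R-R^\top R_r)^\vee$. Then $|z|\le\rho$ always, and $\rho\le\sqrt2|z|$ when $\rho\le1$. Appendix A shows that, for all states and inputs,

$$
\dot z=F(s)z+G(s)\tilde u-\xi(s)\varsigma+r,\qquad |r|\le M\rho\,(\rho+|\tilde u|+|\varsigma|). \tag{5}
$$

Here $\xi=(v_r,\dot v_r,\Omega_r,\dot\Omega_r)$, and the linear part $\dot z=Fz+G\tilde u$ reads

$$
\begin{aligned}
\dot e_p&=e_v, & m\dot e_v&=R_r(e_R\times f_r+\tilde h+S\tilde\tau),\\
\dot e_R&=e_\Omega-\Omega_r\times e_R,\quad & J\dot e_\Omega&=\tilde\tau-e_\Omega\times J\Omega_r-\Omega_r\times Je_\Omega .
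\end{aligned} \tag{6}
$$

The functions $F,G,\xi$ are bounded. Throughout, $M$ denotes a constant that may depend on the platform and the reference, and may change from line to line.

### A. Conserved Errors

An *invariant covector* is a solution of $\dot\ell=-F^\top\ell$ with $G^\top\ell\equiv0$. Equivalently, no input can change $\ell^\top z$ in (6). In this subsection we drop the subscript $r$.

**Lemma 1.** The invariant covectors are exactly those of the form

$$
\ell^\top z=m(\lambda\cdot e_v-\dot\lambda\cdot e_p)-\sigma\cdot Je_\Omega-\pi\cdot e_R, \tag{7}
$$

where $\lambda(t)\in\mathbb R^3$ is affine in $t$,

$$
\sigma=S^\top R^\top\lambda,\qquad \pi=-J\dot\sigma+J\Omega\times\sigma+J(\sigma\times\Omega), \tag{8}
$$

and

$$
R^\top\lambda\perp\mathcal A,\qquad \frac{d}{dt}(R\pi)=m(\dot v+ge_3)\times\lambda . \tag{9}
$$

In particular, $\ell$ is linear in $(\lambda,\dot\lambda)$, with coefficients continuous in $(R,\Omega)$.

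*Proof.* Write an arbitrary covector as $y\cdot e_p+m\lambda\cdot e_v-\sigma\cdot Je_\Omega-\pi\cdot e_R$. Differentiate along (6) and set each coefficient to zero.

The coefficients of $e_p$ and $e_v$ give $\dot y=0$ and $y=-m\dot\lambda$. Those of $\tilde\tau$ and $e_\Omega$ give (8), and that of $\tilde h$ gives $R^\top\lambda\perp\mathcal A$. The coefficient of $e_R$ gives $\dot\pi+\Omega\times\pi=f\times R^\top\lambda$. After multiplication by $R$, this is the second equation in (9).

The last claim follows from $\dot\sigma=S^\top\big((R^\top\lambda)\times\Omega+R^\top\dot\lambda\big)$. ∎

**Lemma 2.** Along any solution of (1) on $[0,\infty)$ satisfying (4), the quantities $P\cdot\mu$ and $q$ are constant. If $\Omega$ is bounded, then $v$ is bounded if and only if $q=mg$.

*Proof.* The second equation in (4) is equivalent to

$$
\frac{d}{dt}(RP)=\big(R(h+Q)\big)\times e_3 . \tag{10}
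$$

Its vertical component shows that $P\cdot\mu$ is constant.

Since $q$ is quadratic in $\Omega$, we have $2q=P\cdot\Omega$. Differentiate this identity and subtract $\dot q=P\cdot\dot\Omega+Q\cdot\dot\mu$. Using (4), we obtain

$$
\dot q=\dot P\cdot\Omega-Q\cdot\dot\mu=(h+Q)\cdot(\mu\times\Omega)-Q\cdot\dot\mu=h\cdot\dot\mu=0,
$$

because $\dot\mu\perp\mathcal A$.

By (3) and (10), the vector $(mv-Rw)\times e_3-RP$ is constant. So the horizontal velocity is bounded when $\Omega$ is. By (3), the vertical component of $mv-Rw$ has constant derivative $q-mg$, which proves the last claim. ∎

**Lemma 3.** A bounded reference has an invariant covector with constant $\lambda\ne0$ if and only if it is a critical flat spin. In that case $\lambda$ is vertical. The covector with $\lambda=e_3$ is bounded and satisfies

$$
\ell^\top\xi=-2mg . \tag{11}
$$

*Proof.* For constant $\lambda$, equation (9) gives

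$$
\frac{d}{dt}\big(R\pi-m\,v\times\lambda\big)=mg\,e_3\times\lambda .
$$

The vector being differentiated is bounded, and the right-hand side is constant. Hence $e_3\times\lambda=0$, and we may normalize $\lambda=e_3$.

Appendix B then gives $\pi=P+w\times\mu$, that is, $R\pi=RP+(Rw)\times e_3$. By (3), the second equation in (9) is equivalent to (10). Thus (9) is equivalent to (4). Boundedness of $\ell$ follows from Lemma 1.

Finally, $m\,e_3\cdot\dot v=\sigma\cdot\tau-mg$, so

$$
\ell^\top\xi=-mg+\sigma\cdot(\Omega\times J\Omega)-\pi\cdot\Omega=-mg+(q+w\cdot\dot\mu)-(2q+w\cdot\dot\mu).
$$

Lemma 2 gives $q=mg$, and (11) follows. ∎

### B. Uniform Controllability

We call a bounded pair $(F,H)$ *uniformly controllable* if there are $L,\vartheta>0$ such that every solution of $\dot\ell=-F^\top\ell$ satisfies

$$
\int_t^{t+L}|H^\top\ell|^2\ge\vartheta\,|\ell(t)|^2\qquad(t\ge0).
$$

**Lemma 4.** For every bounded reference, the pair $(F,[G\ \ {-\xi}])$ is uniformly controllable. If no limit motion is a critical flat spin, then so is $(F,G)$.

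*Proof.* Let $H$ be either input matrix, and suppose that the property fails. Then there are times $t_k$ and adjoint solutions $\ell_k$ with

$$
|\ell_k(t_k)|=1,\qquad \int_{t_k}^{t_k+k}|H^\top\ell_k|^2\le 1/k .
$$

Pass to a subsequence along which $t_k$ converges in $[0,\infty]$, and along which the shifts and the vectors $\ell_k(t_k)$ converge. We obtain a shift or a limit motion carrying a nonzero adjoint solution with $H^\top\ell\equiv0$ on $[0,\infty)$. By Lemma 1, this solution comes from an affine function $\lambda\not\equiv0$.

Now shift this motion by large integers $j$, and divide $\ell$ by $|\lambda(j)|$. The functions $\lambda(j+\cdot)/|\lambda(j)|$ converge to a constant unit vector, and their derivatives converge to zero. Along a subsequence, the shifts converge to a limit motion of the original reference. By the last claim of Lemma 1, the covectors also converge uniformly on compact intervals. The adjoint equation in integral form and the identity $H^\top\ell=0$ pass to the limit.

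By Lemma 3, this limit motion is a critical flat spin, and $\ell^\top\xi\ne0$ along it. The first fact contradicts the hypothesis when $H=G$. The second contradicts $H^\top\ell=0$ when $H=[G\ \ {-\xi}]$. ∎

The next construction is classical [13], and we include its short proof.

**Lemma 5.** Let $(F,H)$ be bounded, continuous and uniformly controllable, and let $c>0$. There is a bounded continuous gain $\mathsf K(t)$ such that solutions of $\dot z=(F+H\mathsf K)z+O(|z|^2)$ with small $|z(t_0)|$ satisfy $|z(t)|\le Ke^{-c(t-t_0)}|z(t_0)|$, uniformly in $t_0$.

*Proof.* Let $\Phi$ be the transition matrix of $F$, and set

$$
W(t)=\int_t^{t+L}e^{-4c(t'-t)}\,\Phi(t,t')H(t')H(t')^\top\Phi(t,t')^\top dt' .
$$

Both $W$ and $W^{-1}$ are bounded, and $\dot W\succeq4cW+FW+WF^\top-HH^\top$. Take $\mathsf K=-H^\top W^{-1}$ and $V=z^\top W^{-1}z$. Then $\dot V\le-4cV+O(|z|^3)\le-2cV$ for small $z$. ∎

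### C. Recovery from Small Errors

The next lemma requires no controllability of (6). It tilts the vehicle by an angle of order $\sqrt\varepsilon$, so that a thrust correction of the same order can act in every direction.

**Lemma 6.** For every bounded reference there are $L,\varepsilon_0,M>0$ such that any state with $\rho(t_0)\le\varepsilon\le\varepsilon_0$ can be steered exactly onto the reference at time $t_0+L$, at cost at most $M\varepsilon$.

*Proof.* Translate time so that $t_0=0$, and put $\delta=\sqrt\varepsilon$. All estimates below are uniform in $t_0$.

Choose an orthonormal basis $d,n_1,n_2$ with $d\in\mathcal A$. Set $b_0=R_rd$ and $b_i=R_r(n_i\times d)$ for $i=1,2$, so that $b_0,b_1,b_2$ are orthonormal. Let $\mathcal P$ be the six-dimensional space of affine maps $\lambda:[0,L]\to\mathbb R^3$, with the supremum norm. Fix two 28-dimensional spaces $\mathcal X_1,\mathcal X_2$ of smooth functions, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively.

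*Attitude.* For $\phi_i\in\mathcal X_i$ of unit $L^2$ norm, evaluated at $t/L$, prescribe

$$
R=R_r\exp(\Xi^\times),\qquad \Xi=\delta(\phi_1n_1+\phi_2n_2)+y .
$$

Here $y$ is the cubic polynomial that matches the initial attitude and angular velocity and satisfies $y(L)=\dot y(L)=0$. For fixed $L$, its $C^2$ norm is $O(\delta^2)$.

The torque realizing this curve is a smooth function of $\Xi,\dot\Xi,\ddot\Xi$ and of the bounded quantities $\Omega_r,\dot\Omega_r$. Therefore $\tilde\tau=O(\delta)$, and

$$
\begin{aligned}
R(h_r+S\tau)-R_rf_r&=\delta\,(D_1\phi_1+D_2\phi_2)+O(\delta^2),\\
b:=Rd&=b_0+\delta(\phi_1b_1+\phi_2b_2)+O(\delta^2),
\end{aligned}
$$

where $D_1,D_2$ are linear differential operators determined by the reference. We choose each $\phi_i$ so that

$$
\int_0^L\lambda\cdot D_i\phi_i=0,\qquad \int_0^L\phi_i\,(\lambda\cdot b_i)(\lambda\cdot b_0)=0\qquad\text{for all }\lambda\in\mathcal P. \tag{12}
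$$

These are at most $6+21=27$ homogeneous linear conditions, so a unit solution exists.

*Thrust authority.* Put $\phi_0=1$. By (12) and the disjointness of the supports, for $\delta\le1$,

$$
\int_0^L\big(\lambda\cdot(b_0+\delta\phi_1b_1+\delta\phi_2b_2)\big)^2\ \ge\ \delta^2\sum_{i=0}^2\int_0^L\phi_i^2(\lambda\cdot b_i)^2 .
$$

If each $b_i$ is frozen at $b_i(0)$, the sum is at least $c_0L\|\lambda\|^2$, with $c_0>0$ depending only on $\mathcal X_1,\mathcal X_2$. This follows by rescaling to $[0,1]$ and by compactness, since a nonzero affine function cannot vanish on an open set.

Unfreezing changes the sum by at most $ML^2\|\lambda\|^2$, because $\Omega_r$ is bounded. Fix $L$ with $ML\le c_0/2$. For small $\delta$ and some $c_1>0$, we obtain

$$
\|\lambda\cdot b\|_{L^2}\ge c_1\delta\|\lambda\|\qquad(\lambda\in\mathcal P). \tag{13}
$$

*Thrust correction.* Let $h=h_r+\tilde Td$, which does not affect the attitude. For $\lambda\in\mathcal P$,

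$$
m\big[\lambda\cdot e_v-\dot\lambda\cdot e_p\big]_0^L=\int_0^L\lambda\cdot(Rf-R_rf_r).
$$

Thus $e_p(L)=e_v(L)=0$ is equivalent to $\int_0^L(\lambda\cdot b)\tilde T=\Gamma(\lambda)$ for all $\lambda\in\mathcal P$. Here $\Gamma$ is a linear functional independent of $\tilde T$, and $\|\Gamma\|=O(\delta^2)$ by (12).

By (13), there is a solution of the form $\tilde T=\lambda_*\cdot b$. It satisfies

$$
\|\tilde T\|_{L^2}^2=\Gamma(\lambda_*)\le M\delta^2\|\lambda_*\|\le M\delta\|\tilde T\|_{L^2}.
$$

Hence $\|\tilde u\|_{L^2}=O(\delta)$. Integrating (1) gives $\rho=O(\delta)$ on $[0,L]$, so the cost is $O(\delta^2)$. ∎

### D. Trackability of a Reference

**Theorem 1.** Consider a bounded reference of (1).

1. Suppose that no limit motion is a critical flat spin. Then the reference is exponentially trackable at any prescribed rate $c$, by a feedback $\tilde u=\mathsf K(t)z$ with bounded gain. Moreover, $\mathcal V(\varepsilon)=\Theta(\varepsilon^2)$ as $\varepsilon\to0$.
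2. Suppose that some limit motion is a critical flat spin. Then the reference is not exponentially trackable, and $\mathcal V(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.

The second case includes every critical flat spin, since (4) passes to limit motions.

*Proof.* In the first case, Lemmas 4 and 5, applied to (5), give the feedback and the bound $\mathcal V=O(\varepsilon^2)$. Conversely, $\frac{d}{dt}|e_p|^2\ge-\rho^2$, and a finite cost forces $\liminf_{t\to\infty}\rho=0$. A position error $\varepsilon$ therefore costs at least $\varepsilon^2$.

In the second case, Lemma 6 gives $\mathcal V=O(\varepsilon)$. Let the shifts by $t_k$ converge to a critical flat spin $(\bar x,\bar u)$. Denote errors relative to it by $\bar z$ and $\bar\rho$, and let $\ell$ be its covector with $\lambda=e_3$.

By (5), $\frac{d}{dt}\ell^\top\bar z=\ell^\top r$. Since $\ell$ is bounded, every solution of (1) satisfies

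$$
|\ell(0)^\top\bar z(0)|\le M\bar\rho(t)+M\int_0^t\bar\rho\,\big(\bar\rho+|u-\bar u|\big)\qquad(t\ge0). \tag{14}
$$

Start the vehicle at time $t_k$ on the original reference, with its velocity increased by $\varepsilon e_3$. Apply the same time shift and translation to the vehicle and the reference. By (7), the left side of (14) tends to $m\varepsilon$ as $k\to\infty$. On each fixed interval $[0,N]$, the differences $\bar\rho-\rho$ and $|u-\bar u|-|\tilde u|$ tend to zero uniformly, whatever the input.

Suppose that (2) can be achieved. Take $t=N$ in (14), and let $k\to\infty$ and then $N\to\infty$. This gives

$$
m\varepsilon\le \frac{MK\varepsilon}{c}\,(K\varepsilon+\eta),
$$

which is false for small $\eta$ and $\varepsilon$.

For the cost bound, choose instead inputs of cost at most $\mathcal V(\varepsilon)+1/k$. Apply (14) at a minimizer of $\rho$ on $[0,N]$, and let $k\to\infty$. We obtain

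$$
m\varepsilon\le M\sqrt{\mathcal V(\varepsilon)/N}+2M\,\mathcal V(\varepsilon).
$$

Letting $N\to\infty$ yields $\mathcal V(\varepsilon)\ge m\varepsilon/(2M)$. ∎

**Corollary 1.** A bounded reference is exponentially trackable under any one of the following conditions.

1. The platform is fully decoupled or fully actuated.
2. For some $L,\eta>0$, every time interval of length $L$ contains an instant at which the projection of $R_r^\top e_3$ onto $\mathcal A$ has norm at least $\eta$.
3. $\gamma\sup|\tau_r|<mg$.
4. $2\gamma\,\lambda_{\max}(J)\sup|\Omega_r|^2<mg$.

*Proof.* Each condition passes to limit motions, so it suffices to show that it excludes a critical flat spin. Full actuation and condition 2 contradict $\mu\perp\mathcal A$. Under condition 3, $m\,e_3\cdot\dot v=\mu\cdot S\tau-mg$ would be uniformly negative. Finally, Lemma 2 requires

$$
mg=q=\mu\cdot S(\Omega\times J\Omega)-\dot\mu\cdot SJ\Omega . \tag{15}
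$$

The right side vanishes if $\operatorname{Im}S\subseteq\mathcal A$, and it is always at most $2\gamma\lambda_{\max}(J)|\Omega|^2$. ∎

### E. Classification of Platforms

For a unit vector $\mu\perp\mathcal A$, define

$$
\alpha(\mu)=\mu\cdot S(\mu\times J\mu).
$$

When $\mathcal A=\mathbb Rd$, let $\nu=d\times\mu$, and also define

$$
\beta(\mu)=\mu\cdot S(\mu\times Jd+d\times J\mu)+\nu\cdot SJ\mu .
$$

**Theorem 2.** An underactuated platform has a bounded reference that is not exponentially trackable if and only if one of the following holds.

1. $\alpha(\mu)\ne0$ for some unit $\mu\perp\mathcal A$.
2. $\mathcal A=\mathbb Rd$, and $\beta(\mu)\neq0$ for every unit $\mu\perp d$.

In the first case, the reference can be chosen as a steady rotation about the vertical, with constant inputs.

*Proof.* By Theorem 1, we must decide whether a critical flat spin exists. Given smooth $\mu,\Omega,h$ with $|\mu|=1$ and $\dot\mu=\mu\times\Omega$, equation (1) determines $\tau$ and yields a motion with $R^\top e_3=\mu$. Suppose that these data are constant or periodic, and satisfy (4) and $q=mg$. By Lemma 2, the motion is then a critical flat spin.

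*Case $\dim\mathcal A=2$.* Here $\mu$ is a constant unit normal of $\mathcal A$. Hence $\Omega=\omega\mu$ and $q=\alpha(\mu)\omega^2$, so $\alpha(\mu)\ne0$ is necessary.

Conversely, $\alpha$ is odd, so we may choose the normal with $\alpha(\mu)>0$ and set $\omega^2=mg/\alpha(\mu)$. Equation (4) becomes $(h+Q+\omega P)\times\mu=0$. It has a solution $h\in\mu^\perp=\mathcal A$.

*Case $\dim\mathcal A=1$.* Parametrize the unit circle of $d^\perp$ by an angle $\psi$, with $\partial_\psi\mu=-\nu$. The constraint $\mu\perp d$ and the equation $\dot\mu=\mu\times\Omega$ give

$$
\Omega=\omega_1\mu+\omega_2d,\qquad \dot\psi=\omega_2 .
$$

By the formula for $q$ in (15),

$$
q=\mathcal L(\psi,\omega_1,\omega_2):=\alpha\,\omega_1^2+\beta\,\omega_1\omega_2+\chi\,\omega_2^2,
$$

where $\chi=\mu\cdot S(d\times Jd)+\nu\cdot SJd$ is linear in $\mu$. The chain rule gives

$$
\partial_{\omega_1}\mathcal L=P\cdot\mu,\qquad \partial_{\omega_2}\mathcal L=P\cdot d,\qquad \partial_\psi\mathcal L=-(Q+\omega_1P)\cdot\nu .
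$$

Write $h=Td$, so that $h\times\mu=T\nu$. The $\nu$-component of (4) only determines $T$. Its components along $\mu$ and $d$ are

$$
\frac{d}{dt}\partial_{\omega_1}\mathcal L=0,\qquad \frac{d}{dt}\partial_{\omega_2}\mathcal L=\partial_\psi\mathcal L . \tag{16}
$$

Suppose first that $\alpha\not\equiv0$. Being odd, $\alpha$ has a positive maximum. At a maximizer, $\omega_2=0$ and $\omega_1^2=mg/\alpha$ give a constant solution of (16) with $q=mg$.

Suppose next that $\alpha\equiv0$ and that $\beta$ has no zero. For any constant $j\ne0$, set

$$
\dot\psi=\omega_2=j/\beta,\qquad \omega_1=(mg-\chi\omega_2^2)/j .
$$

Then $\mu$ and $\Omega$ are periodic, $\partial_{\omega_1}\mathcal L=j$, and $\mathcal L=mg$. Since $\mathcal L$ is quadratic in $(\omega_1,\omega_2)$, we have the identity

$$
\dot{\mathcal L}=\omega_1\frac{d}{dt}\partial_{\omega_1}\mathcal L+\omega_2\Big(\frac{d}{dt}\partial_{\omega_2}\mathcal L-\partial_\psi\mathcal L\Big).
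$$

As $\omega_2\ne0$, the second equation of (16) also holds.

Suppose finally that $\alpha\equiv0$, that $\beta$ has a zero, and that a critical flat spin exists. We have $\omega_2(\beta\omega_1+\chi\omega_2)=mg$ with bounded $\Omega$. Hence $\omega_2$ stays away from zero, and $\mu$ sweeps the whole circle. By (16), $\beta\omega_2$ is constant, and it vanishes when $\mu$ reaches a zero of $\beta$. Thus $\chi\omega_2^2=mg$ at all times. This is impossible, because the linear function $\chi$ vanishes somewhere on the circle. ∎

Condition 1 is generic. If some unit $\mu\perp\mathcal A$ is not a principal axis of $J$, it holds for every $S$ outside a hyperplane. It is also unchanged when $S$ is multiplied by an arbitrarily small positive number.

**Example 1 (thrust vectoring).** Let $d=e_3$ and $J=\operatorname{diag}(J_1,J_1,J_3)$. Let a steerable force act at the body point $-d/\kappa$, together with a pure axial torque. Then $S\tau=\kappa\,d\times\tau$, with $\kappa>0$ for a tail-sitter and $\kappa<0$ for a helicopter. This is the axisymmetric model discussed in [7].

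Here $\alpha=\chi=0$ and $\beta=\kappa J_3$, so every such vehicle has critical flat spins. By (16), their rates are constant. Equation (8) gives $\pi=\kappa\big(J_3\omega_2\mu+(J_3-J_1)\omega_1d\big)$. Equations (1), (9) and (15) then yield

$$
\kappa J_3\,\omega_1\omega_2=mg,\qquad f=Td+mg\,\mu,\qquad T=\kappa(J_1-J_3)\,\omega_1^2 .
$$

The vehicle precesses like a gyroscope with a horizontal axis. The thrust $T$ is positive for a slender tail-sitter and for an oblate helicopter.

For instance, take $m=2$, $\kappa=4$, $J_1=0.06$ and $J_3=0.01$ in SI units. With $\omega_1=12$ rad/s we get $\omega_2\approx41$ rad/s. The force is about $1.8$ times the weight and is deflected by about $34^\circ$.

If $J_3\ge J_1$ and $|\omega_1|=|\omega_2|$, then $\gamma\lambda_{\max}(J)|\Omega|^2=2mg$. Condition 4 of Corollary 1 therefore cannot be relaxed by more than a factor of four.

### F. Tracking with a Retimed Reference

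**Theorem 3.** For every bounded reference of (1) and every $c>0$, there are $K,\varepsilon_0>0$ and a feedback $(\tilde u,\varsigma)=\mathsf K(s)z$ with the following property. If $s(t_0)=t_0$ and $\rho(t_0)\le\varepsilon_0$, then the errors relative to the retimed reference satisfy

$$
\rho(t)+|\tilde u(t)|+|\dot s(t)-1|\le Ke^{-c(t-t_0)}\rho(t_0). \tag{17}
$$

Suppose, moreover, that the reference is a critical flat spin, and that the only initial error is $e_v=\varepsilon e_3$. Then every input and clock with $s(t_0)=t_0$ that satisfy (17) have

$$
\lim_{t\to\infty}\big(t-s(t)\big)=\frac{\varepsilon}{2g}+O(\varepsilon^2),
$$

where the implied constant depends only on the platform, the reference, $K$ and $c$.

*Proof.* By Lemma 4, we can apply Lemma 5 with $H=[G\ \ {-\xi}]$ and rate $2c$. For small $z$ we have $\dot s\ge\frac12$. Dividing (5) by $\dot s$ gives

$$
\frac{dz}{ds}=(F+H\mathsf K)z+O(|z|^2).
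$$

Decay at rate $2c$ in $s$ implies (17).

For the second claim, let $\ell$ be the covector with $\lambda=e_3$. By (5) and (11),

$$
\frac{d}{dt}\,\ell(s)^\top z=2mg\,\varsigma-\varsigma\,\ell^\top Fz+\ell^\top r .
$$

The quantity $\ell^\top z$ starts at $m\varepsilon$ and tends to zero. By (17), the integrals of the last two terms are $O(\varepsilon^2)$. Hence $-m\varepsilon=2mg\lim_{t\to\infty}(s(t)-t)+O(\varepsilon^2)$. ∎

**Remark 1.** Neither velocity bound in Definition 1 can be dropped. Take $S=\kappa I$ with $\kappa\ne0$, and let $\mathcal A=\mathbb Rd$ be a principal axis. The constant input $h=0$, $\tau=(mg/\kappa)d$ holds the vehicle upright at a fixed position while its yaw rate grows linearly.

Along any motion, the quantity $y=e_1\cdot(mv-\kappa RJ\Omega)$ satisfies $\dot y=e_1\cdot Rh$. Relative to this reference, we therefore have $|\dot y|\le\rho|\tilde u|$ and $|y|\le M(1+t)\rho$. For the initial error $e_v=\varepsilon e_1$, condition (2) would give $m\varepsilon\le K\eta\varepsilon/c$, which fails for small $\eta$. The same computation with $\kappa=0$ shows that the upright free fall of a decoupled vehicle is not exponentially trackable.

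## IV. Conclusions

For the canonical model with unconstrained inputs, local exponential tracking in the sense of Definition 2 extends from hovering to exactly those bounded references that have no critical flat spin as a limit motion. On a generic underactuated platform, no extension of [1] can therefore cover all bounded references. The exceptional references raise the recovery cost from order $\varepsilon^2$ to order $\varepsilon$. Exponential convergence returns once the clock is free, and the resulting lag on a critical flat spin is independent of the platform to first order.

These results concern the full state, and do not rule out exponential tracking of position alone. A critical flat spin needs a spurious force as large as the weight, so actuator limits may exclude it, as condition 3 of Corollary 1 quantifies. The feedbacks constructed here are local, and they use the model and a finite preview of the reference. It remains open how much of the trackable class can be covered by a fixed-gain extension of the geometric controller of [9].

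## Appendix

### A. Remainder of the Error Dynamics

Let $E=R_r^\top R$ have rotation angle $\theta$. Then $|e_R|=\sin\theta$ and $\|E-I\|=2\sin(\theta/2)$, which gives the comparison between $|z|$ and $\rho$. Orthogonality of $E$ yields the exact decomposition

$$
E=I+e_R^\times+Z,\qquad Z=-\tfrac12(E-I)^\top(E-I),\qquad \|Z\|\le\tfrac12\rho^2 .
$$

With $\tilde f=\tilde h+S\tilde\tau$, we have

$$
Rf-R_rf_r=R_r(e_R\times f_r+\tilde f)+R_r\big(Zf_r+(E-I)\tilde f\big).
$$

From $\dot E=E\Omega^\times-\dot s\,\Omega_r^\times E$, we obtain

$$
\dot E=(e_\Omega-\Omega_r\times e_R-\varsigma\Omega_r)^\times+(E-I)e_\Omega^\times+Z\Omega_r^\times-\Omega_r^\times Z-\varsigma\,\Omega_r^\times(E-I).
$$

Its skew-symmetric part gives $\dot e_R$. The only nonlinear term in $J\dot e_\Omega$ is $-e_\Omega\times Je_\Omega$. The clock contributes exactly $-\varsigma v_r$, $-\varsigma\dot v_r$ and $-\varsigma\dot\Omega_r$ to $\dot e_p$, $\dot e_v$ and $\dot e_\Omega$. Since $f_r$ and $\Omega_r$ are bounded, (5) follows.

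### B. Attitude Component of the Covector

For $\lambda=e_3$, we have $\sigma=S^\top\mu$ and $\dot\sigma=S^\top(\mu\times\Omega)$. Write

$$
q=\sigma\cdot(\Omega\times J\Omega)-(\mu\times\Omega)\cdot SJ\Omega .
$$

Differentiating with respect to $\Omega$ at fixed $\mu$ gives

$$
P=J\Omega\times\sigma+J(\sigma\times\Omega)-J\dot\sigma-w\times\mu .
$$

Comparison with (8) yields $\pi=P+w\times\mu$.
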